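# How much of a long supply chain can an idle in-house unit control? A Stackelberg Game Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supplier sells through a series of $K$ independent monopolists, who quote per-unit prices under complete information. It also commits to a price at an in-house unit. Only a fraction $\varepsilon$ of the customers, drawn independently of their valuations, consider this unit. We show that the unit disciplines the whole chain without selling anything.

Under linear demand, the supplier's share of the integrated profit tends to $(1-\varepsilon)/\ln(1/\varepsilon)$ as $K$ grows, against $2^{-K}$ without the unit. More generally, whenever the share without the unit decays geometrically in $K$, the share with it stays bounded away from zero.

We also study the worst case over all demand curves and in-house costs, which is zero without the unit. With the unit, it is of order $\varepsilon^{1+1/2+\dots+1/K}$ for fixed $K$. For fixed $\varepsilon$ and large $K$, it is $\exp\big(-(1+o(1))\frac{\ln^2K}{2\ln(1/(1-\varepsilon))}\big)$.

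## I. Introduction

A supplier encroaches when it offers a finished product to end customers while still supplying the firms that serve them. One motive is direct revenue. Another is control: the in-house price limits what the downstream firms can charge, and so reduces double marginalization [1].

Wadhwa and Kavitha [2] study the second motive in a market with some loyal customers. They find that even an inferior in-house unit can control a much larger out-house manufacturer, and that it may be run at a loss with no sales. They ask how the supplier's gains compare with and without the unit. Their supply chain (SC) has one out-house firm and linear demand.

We take up this comparison for arbitrary demand and any number of out-house echelons. A component may pass through an assembler, a distributor and a retailer. Their markups compound, and under linear demand each one halves the supplier's profit. The supplier trades only with the first of these firms, and its in-house unit competes only with the last. One might therefore expect the influence of the unit to fade along the chain.

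Instead, the influence can grow. The in-house price creates a jump of relative size $\varepsilon$ in the retailer's demand. Under linear demand, the jump has relative size $\varepsilon^{1/2}$ for the next firm, $\varepsilon^{1/4}$ for the one above it, and so on. Firms far upstream lose almost all their sales if they raise their prices.

The main findings, for the model of Section II, are as follows.

(i) For every demand curve, an idle in-house unit is worth at least as much as taking over $\lfloor\varepsilon K\rfloor$ of the $K$ out-house firms (Theorem 1).

(ii) The unit guarantees a positive share of the integrated profit, whatever the demand and its own unit cost. We find the exact exponent of the best guarantee as $\varepsilon\to0$, and the exact leading term of its logarithm as $K\to\infty$ (Theorem 2).

(iii) If the profit without the unit decays geometrically in $K$, the profit with it does not tend to zero. If the inverse demand is analytic with non-zero slope at a finite choke price, the share is at least of order $1/\ln(1/\varepsilon)$ for small $\varepsilon$, uniformly in $K$ (Theorem 3).

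(iv) For linear demand we solve the game. A unit without loyal customers of its own should stay idle, even if it is as efficient as the out-house chain (Theorem 4).

### Literature Survey

The closest earlier idea is due to Chiang, Chhajed and Hess [3]. They show, for one retailer and linear demand, that a direct channel with no sales can lower the retail price. Arya, Mittendorf and Sappington [4] show that encroachment can also benefit the retailer. The sequel [5] to [2] compares co-existence with shutting down either unit, again for one out-house firm and linear demand. A three-echelon quantity game is studied in [6], and a marketplace operator that disciplines one seller in [7]. Our split into loyal customers and switchers follows [8].

Chains of monopolies without encroachment are classical [9]. Hinnosaar [10] shows that sequential pricing magnifies multiple marginalization under smooth demand, and Perakis and Roels [11] bound the losses of price-only contracts. With one intermediary, it is known that the seller's share can be arbitrarily small, and that constant shares can be recovered under assumptions on the distribution [12], [13].

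To our knowledge, no earlier work gives guarantees for an encroaching supplier that hold for every demand curve in a multi-echelon SC, or that hold uniformly in the number of echelons.

## II. Problem statement

A supplier $S$ sells to firm $M_K$, which sells to $M_{K-1}$, and so on. Firm $M_1$ sells to the end customers. Unit costs are constant, and we measure each price net of the unit costs accumulated up to that point.

The supplier moves first. It commits to a wholesale price $q>0$ and an in-house price $p>0$, the latter measured like the retail price. Then $M_K,\dots,M_1$ quote their prices in turn, each knowing $p$ and its own input price. We write $r_{l-1}$ for the price of $M_l$, so that $r_0$ is the retail price.

**Market Response:** Let $Q(r)$ be the mass of customers willing to pay $r>0$. We assume only the following.

**A.1** The function $Q\ge0$ is bounded, non-increasing, left-continuous and not identically zero, and $rQ(r)\to0$ as $r\to\infty$.

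Fix $\varepsilon\in(0,1)$ and put $\lambda=1-\varepsilon$. At every valuation, a fraction $\lambda$ of the customers is loyal to $M_1$. The others choose the cheaper seller, and stay with $M_1$ at a tie. Thus $M_1$ faces the demand

$$Q^p(r)=\begin{cases}Q(r),& r\le p,\\ \lambda Q(r),& r>p.\end{cases}\tag{1}$$

**Utilities:** Each out-house firm earns its margin times its sales. The in-house unit has an extra unit cost $c\ge0$, which may be arbitrarily large. The supplier earns

$$U(p,q)=q\,Q^p(r_0)+\varepsilon(p-c)Q(p)\,\mathbb 1_{\{p<r_0\}}.\tag{2}$$

Let $U_K^*$ be the supremum of (2), and let $\Pi^*=\max_r rQ(r)$ be the profit of the integrated SC. Clearly $U_K^*\le\Pi^*$.

The model does not contain that of [2]. Demand here comes from individual valuations rather than a linear fold-back rule, and the out-house firms have no fixed operating costs. A fixed cost of the in-house unit can simply be subtracted from (2).

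### A. Preliminary analysis and discussions

**Best responses:** An indifferent firm is assumed to quote the lowest optimal price that covers its cost. For a firm with demand $D$ and input price $w>0$, define

$$\pi_D(w)=\max_{r\ge w}(r-w)D(r),\qquad (TD)(w)=D(r^*),\tag{3}$$

where $r^*$ is the least maximizer. Then $TD$ is the demand faced by the next firm upstream.

The map $T$ preserves A.1 (see Appendix A) and commutes with multiplication by positive constants. Also $TD\le D$, and $TD$ takes only values taken by $D$. By backward induction, the chain sells $(T^KQ^p)(q)$.

For the SC *without* an in-house unit, write

$$Q_k=T^kQ,\qquad \pi_k=\pi_{Q_k},\qquad V_k=\max_q\, qQ_k(q).$$

So $V_k>0$ is the supplier's profit with $k$ out-house firms, and $V_0=\Pi^*$. The function $\pi_k$ is convex, non-increasing and at most $V_k$. Both $\pi_k$ and $V_k$ are non-increasing in $k$.

**Choices of the supplier:**

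- **[Shut down the in-house]** It earns $V_K$. This corresponds to $p\to\infty$.
- **[Undercut]** It induces $r_0>p$ and serves the non-loyal customers itself. A large $q$ eliminates the out-house chain.
- **[In-house stays idle]** It induces $r_0\le p$. The utility then does not depend on $c$.

## III. In-house stays idle

The map $T$ is not monotone, so bounds on a demand curve do not simply pass up the chain. We work instead with sequences of prices that certify a lower bound.

Let $\pi_l^y$ denote $\pi_l$ computed from the truncated demand $\min\{Q,y\}$. A **ladder** of length $K$ is a sequence $t_0\ge\dots\ge t_K>0$ such that $y:=Q(t_0)>0$ and

$$(t_l-t_{l+1})\,y\ \ge\ \lambda\,\pi_l^y(t_{l+1})\qquad(0\le l<K).\tag{4}$$

In words, each firm is left at least what it could earn by pricing for the loyal customers alone. Let $W_K$ be the supremum of $yt_K$ over such ladders. In particular $W_0=\Pi^*$.

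**Lemma 1.** *Assume A.1.*

*(i) We have $\pi_l^y\le\pi_l$, so it suffices to check (4) with $\pi_l$.*

*(ii) Given a ladder, the policy $(p,q)=(t_0,t_K)$ keeps the in-house unit idle and earns at least $yt_K$. Hence $U_K^*\ge W_K$ for every $c$.*

*(iii) For $m\le K$,*
$$W_K\le W_m\le W_K+\lambda\sum_{l=m}^{K-1}V_l.\tag{5}$$

All proofs are in Appendix A. The first theorem compares the supplier's gains with and without the unit.

**Theorem 1.** *Assume A.1. For every $K\ge1$,*

$$\text{(i)}\quad W_K\ge V_{\lceil\lambda K\rceil},\qquad\qquad\text{(ii)}\quad W_K\ge\Big(\frac{\varepsilon}{K!}\Big)^{1/K}V_{K-1}.$$

**Remarks:** By (i), the idle unit does at least as well as removing $K-\lceil\lambda K\rceil=\lfloor\varepsilon K\rfloor$ markups. Part (ii) is useful when $\varepsilon K<1$. The unit then earns a fraction of order $\varepsilon^{1/K}$ of the profit obtained by removing one markup.

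### A. The worst case over all markets

Let $\rho_K(\varepsilon)$ be the infimum of $U_K^*/\Pi^*$ over all $Q$ satisfying A.1 and all $c\ge0$. Let $H_K=1+\frac12+\dots+\frac1K$.

**Theorem 2.** *(i) We have $\rho_1(\varepsilon)=\varepsilon$. For each $K$ there is a constant $C_K$ such that, for all $\varepsilon\in(0,1)$,*

$$\frac{\varepsilon^{H_K}}{(K+1)!}\ \le\ \rho_K(\varepsilon)\ \le\ C_K\,\varepsilon^{H_K}.$$

*(ii) For each $\varepsilon\in(0,1)$,*

$$\lim_{K\to\infty}\frac{\ln(1/\rho_K(\varepsilon))}{\ln^2K}=\frac1{2\ln(1/\lambda)}.$$

*In both parts, the lower bounds on the share hold for $W_K/\Pi^*$, that is, with an idle unit.*

**Remarks:** Without the unit, the worst share is zero already for $K=1$. With it, the first firm costs a factor $\varepsilon$, the second a factor of order $\varepsilon^{1/2}$, and the $k$-th a factor of order $\varepsilon^{1/k}$. By (ii), no demand curve can make the profit decay exponentially in $K$. The upper bounds use a unit that is too costly to sell at a profit.

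These rates survive when loyalty depends on the valuation.

**Corollary 1.** *Suppose instead that the loyal customers have any non-increasing, left-continuous demand $L$ with $0\le L\le\lambda Q$, which replaces $\lambda Q$ in (1). Then the lower bounds on the share in Theorem 2 hold after division by $K+1$.*

### B. Guarantees for chains of every length

The second part of the next theorem needs a condition on the top of the demand curve.

**A.2** The demand vanishes above some price $\bar p$. Just below $\bar p$, it is the inverse of a function $P$ that is real analytic at $0$, with $P(0)=\bar p$ and $P'(0)=-b<0$.

**Theorem 3.** *Assume A.1.*

*(i) Suppose $V_k\le A\gamma^k\Pi^*$ for all $k$, where $0<\gamma<1$. Then there is $\delta>0$, depending only on $(\varepsilon,A,\gamma)$, such that $W_K\ge\delta\,\Pi^*$ for all $K$.*

*(ii) For a fixed $Q$ satisfying A.2, as $\varepsilon\to0$,*

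$$\inf_K W_K\ \ge\ (1-o(1))\,\frac{\bar p^{\,2}}{4b\ln(1/\varepsilon)}.$$

**Remarks:** Part (i) covers the power demands $((1-r)^+)^a$ with $a>0$, the exponential demand $e^{-r}$, and the constant-elasticity demands $(1+r)^{-a}$ with $a>1$. Indeed, these satisfy $TQ=\gamma Q$ with $\gamma=(\frac a{a+1})^a$, $e^{-1}$ and $(\frac{a-1}a)^a$ respectively. The constant in (ii) is attained by linear demand, as shown next.

## IV. Comparison Analysis

We now compare all the choices of the supplier when $Q(r)=(1-r)^+$. Here $\Pi^*=1/4$ and $V_K=2^{-K}\Pi^*$.

As in [2], we also allow the in-house unit a loyal base of its own. This base has demand $\beta Q(p)$ and adds $\beta(p-c)Q(p)$ to (2). Define

$$\sigma_K=\frac{1-\varepsilon}{2^K\big(1-\varepsilon^{2^{-K}}\big)}=2^{-K}\sum_{j=0}^{2^K-1}\varepsilon^{j/2^K}.\tag{6}$$

**Theorem 4.** *Let $Q(r)=(1-r)^+$ and $K\ge1$.*

*(i) Let $\beta=0$ and $c\ge0$. The policy $q=1/2$, $p=1-\sigma_K/2$ is optimal and keeps the unit idle. Further,*

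$$\frac{U_K^*}{\Pi^*}=\sigma_K\ \downarrow\ \frac{1-\varepsilon}{\ln(1/\varepsilon)}\qquad\text{as }K\to\infty.$$

*(ii) Let $\beta\ge0$ and $c=0$. Then*

$$U_K^*=\frac14\max\Big\{\frac{(1+\beta)^2}{\beta+1/\sigma_K},\ \ \beta+\varepsilon+\lambda2^{-K}\Big\}.$$

*If the first term is larger, the unit serves only its own loyal base. If the second is larger, it undercuts, with $p=q=1/2$.*

At the optimum in (i), the margin of $M_l$ is proportional to $2^l(1-\varepsilon^{2^{-l}})^2$. For small $\varepsilon$, margins roughly double from one firm to the next up to $l\approx\log_2\ln(1/\varepsilon)$, and roughly halve after that. The firms nearest to the supplier in a long chain therefore operate almost at par, although none of them competes with the in-house unit.

## V. Numerical Observations

The table gives the supplier's share of $\Pi^*$, in percent, for linear demand and $\beta=0$.

| Policy | $K=1$ | $K=2$ | $K=3$ | $K=5$ | $K\to\infty$ |
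|---|---|---|---|---|---|
| No in-house unit | 50.0 | 25.0 | 12.5 | 3.1 | 0 |
| Undercut, $\varepsilon=0.1$, $c=0$ | 55.0 | 32.5 | 21.3 | 12.8 | 10.0 |
| Idle, $\varepsilon=0.01$ | 55.0 | 36.2 | 28.3 | 23.1 | 21.5 |
| Idle, $\varepsilon=0.1$ | 65.8 | 51.4 | 45.0 | 40.5 | 39.1 |
| Idle, $\varepsilon=0.5$ | 85.4 | 78.6 | 75.3 | 72.9 | 72.1 |

The effect is large even in short chains. With three out-house firms, a unit considered by one customer in a hundred more than doubles both the supplier's profit and the output. With two firms and $\varepsilon=0.1$, the idle unit earns more than taking over one of them.

## VI. Conclusions

A small body of non-loyal customers lets a committed supplier restrain a whole chain of markups. For every demand curve, an idle in-house unit rules out exponential decay of the supplier's profit. When the profit would otherwise decay geometrically, the unit keeps it bounded away from zero.

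The results rely on commitment, complete information, and the exact price comparison in (1). How much of the effect survives when customers compare prices imperfectly, or when demand fluctuates? What changes when several firms compete in each echelon?

## Appendix A

**Properties of $T$:** The objective in (3) is upper semicontinuous and vanishes at infinity, so a least maximizer $r^*(w)$ exists. Allowing prices below $w$ does not change the maximum, so $\pi_D$ is convex and hence continuous. The usual revealed-preference argument shows that $r^*$ is non-decreasing.

If $w_n\uparrow w$, left-continuity of $D$ makes $\lim r^*(w_n)$ a maximizer at $w$. This limit is at most $r^*(w)$, so the two are equal. Thus $TD$ is non-increasing and left-continuous. Finally, $TD\le D$, and $TD(w)>0$ whenever $D(w)>0$. So $TD$ satisfies A.1.

### Proof of Lemma 1

Fix $y>0$. For two demands, write $A\succeq B$ if $B\le y$ everywhere and $A(w)=B(w)$ whenever $A(w)<y$. This implies $A\ge B$.

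The relation is preserved by $T$. Indeed, $TB\le y$. Suppose $TA(w)<y$, and let $r$ be the least maximizer for $A$. Then $A(r)=B(r)$. Since $A\ge B$, the price $r$ is optimal for $B$, and every maximizer for $B$ is a maximizer for $A$. So $r$ is also the least maximizer for $B$, and $TA(w)=TB(w)$.

(i) Put $B_l=T^l\min\{Q,y\}$. Since $Q\succeq B_0$, we have $Q_l\ge B_l$ for all $l$.

(ii) Let $p=t_0$ and $A_l=T^lQ^p$. By (1), $A_0\succeq\lambda B_0$, and hence $A_l\succeq\lambda B_l$. We show by induction that $A_l(t_l)\ge y$, which holds for $l=0$.

At input price $t_{l+1}$, the price $t_l$ earns at least $(t_l-t_{l+1})y$. Any price $r$ with $A_l(r)<y$ exceeds $t_l$ and earns

$$(r-t_{l+1})\lambda B_l(r)\le\lambda\pi_l^y(t_{l+1}).$$

By (4), such an $r$ is not the least maximizer. So $A_{l+1}(t_{l+1})\ge y$.

The chain therefore sells at least $y$. Retail prices above $p$ sell at most $\lambda y$, so $r_0\le p$.

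(iii) Shortening a ladder gives the first inequality. For the second, extend a ladder of length $m$ by $t_{l+1}=t_l-\lambda V_l/y$. If $t_K>0$, the result is a ladder, since $\pi_l\le V_l$. Otherwise $yt_K\le0$. In both cases $yt_K\le W_K$. $\square$

### Proof of Theorem 1

In the SC with $k$ out-house firms and no in-house unit, a wholesale price $r_k=q$ induces a *path* $r_0\ge\dots\ge r_k$ with sales $y$. It satisfies

$$Q_l(r_l)=y\quad(l\le k),\qquad (r_l-r_{l+1})y=\pi_l(r_{l+1})\quad(l<k).\tag{7}$$

**(i)** The idea is to follow a path at speed $\lambda$. Let $k=\lceil\lambda K\rceil$ and take a path with $yr_k=V_k$. Let $r(s)$, $0\le s\le k$, be its piecewise linear interpolation, and set $t_j=r(\lambda j)$ for $0\le j\le K$. We check (4) in two cases.

Suppose $[\lambda j,\lambda(j+1)]\subset[l,l+1]$ for an integer $l$. Then $l\le j$ and $t_{j+1}\ge r_{l+1}$, so

$$(t_j-t_{j+1})y=\lambda\pi_l(r_{l+1})\ge\lambda\pi_j(t_{j+1}).$$

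Otherwise $\lambda j<l<\lambda(j+1)$ for an integer $l$, and again $l\le j$. Put $h=\lambda(j+1)-l$, $u=\pi_l(r_l)$ and $v=\pi_l(r_{l+1})\ge u$. Since $\pi_{l-1}(r_l)\ge u$,

$$(t_j-t_{j+1})y=(\lambda-h)\pi_{l-1}(r_l)+hv\ge\lambda u+h(v-u).$$

Also $t_{j+1}=(1-h)r_l+hr_{l+1}$, so convexity gives

$$\lambda\pi_j(t_{j+1})\le\lambda\pi_l(t_{j+1})\le\lambda u+\lambda h(v-u).$$

Thus $(t_j)$ is a ladder, and $yt_K\ge yr_k=V_k$.

**(ii)** Take any path of length $K$ with $y>0$, and put $t_l=\varepsilon r_0+\lambda r_l\ge r_l$. By (7), this is a ladder. Hence

$$W_K\ge\varepsilon\,yr_0.\tag{8}$$

We now find a path with large $yr_0$, by an argument of Landau–Kolmogorov type. Fix $\tau>1$ and $q_0>0$, and consider the paths induced by $q_i=q_0\tau^{-i}$. Let $y_i$ be their sales, which are non-decreasing in $i$. Let $R_l(i)$ be $y_i$ times the price $r_l$ on path $i$. Put $h_i=1-y_{i-1}/y_i$, with $h_i=0$ if $y_i=0$.

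On path $i$, firm $M_{l+1}$ does not prefer its price from path $i-1$. On path $i-1$, firm $M_K$ does not prefer its price from path $i$. These two facts give

$$R_l(i)-R_l(i-1)\ge h_iR_{l+1}(i),$$

$$R_{K-1}(i)-R_{K-1}(i-1)\le q_{i-1}(y_i-y_{i-1})\le\tau V_Kh_i.$$

Let $s_i=R_{K-1}(i)-R_{K-1}(0)$, which is non-decreasing. We claim that

$$R_{K-m}(i)\ge\frac{s_i^m}{m!\,(\tau V_K)^{m-1}}\qquad(1\le m\le K).$$

This is clear for $m=1$. If it holds for some $m<K$, then

$$R_{K-m-1}(i)\ge\sum_{j=1}^ih_jR_{K-m}(j)\ge\sum_{j=1}^i\frac{(s_j-s_{j-1})s_j^m}{m!\,(\tau V_K)^m}\ge\frac{s_i^{m+1}}{(m+1)!\,(\tau V_K)^m}.$$

As $i\to\infty$, we have $R_{K-1}(i)\ge\pi_{K-1}(q_i)\to V_{K-1}$. As $q_0\to\infty$, we have $R_{K-1}(0)\le\sup_{r\ge q_0}rQ(r)\to0$. Taking $m=K$, letting $\tau\downarrow1$ and using (8),

$$W_K\ge\frac{\varepsilon\,V_{K-1}^K}{K!\,V_K^{K-1}}.$$

Since $V_K\le W_K$ by (i), the result follows. $\square$

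### Proof of Theorem 2

**Step 1: lower bounds.** Put $S_k=W_K+\sum_{l=k}^{K-1}V_l$, with $S_k=W_K$ for $k\ge K$. By (5), $W_k\le S_k$ for $k\le K$.

Theorem 1(ii) gives $W_1\ge\varepsilon\Pi^*$. For $1\le k\le K$ it also gives $V_{k-1}\le k\varepsilon^{-1/k}S_k$, so $S_{k-1}\le(k+1)\varepsilon^{-1/k}S_k$. Therefore

$$\Pi^*\le S_0\le(K+1)!\,\varepsilon^{-H_K}W_K.$$

For part (ii) we use two consequences of Theorem 1(i). First, for $k<K$ we have $V_k\le W_k\le\lambda V_k+S_{k+1}$. Hence $S_k\le(2/\varepsilon)S_{k+1}$ for all $k$. Second, $m=\min\{K,\lfloor k/\lambda\rfloor\}$ satisfies $\lceil\lambda m\rceil\le k$. Hence

$$V_k\le W_m\le S_{\lfloor k/\lambda\rfloor}.$$

Let $k_0=\lceil1/\varepsilon\rceil$ and $k_{j+1}=\lfloor k_j/\lambda\rfloor$. Then $k_0-\lambda/\varepsilon\ge1$ and $k_{j+1}-\lambda/\varepsilon\ge(k_j-\lambda/\varepsilon)/\lambda$. So $\lambda^{-j}\le k_j\le k_0\lambda^{-j}$. Moreover,

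$$S_{k_j}\le S_{k_{j+1}}+(k_{j+1}-k_j)V_{k_j}\le k_{j+1}S_{k_{j+1}}.$$

With $J=\lceil\ln K/\ln(1/\lambda)\rceil$ we have $k_J\ge K$. Thus

$$W_K\ge\omega_K\Pi^*,\qquad\omega_K:=(\varepsilon/2)^{k_0}\,k_0^{-J}\,\lambda^{J(J+1)/2}.\tag{9}$$

For fixed $\varepsilon$, $\ln(1/\omega_K)=\ln^2K/(2\ln(1/\lambda))+O(\ln K)$, as required.

**Setting for the upper bounds.** We use step demands. Given $v_i$ decreasing and $x_i$ increasing in $i\le n$, let $Q=x_i$ on $(v_{i+1},v_i]$, with $v_{n+1}=0$, and let $Q=0$ above the largest $v_i$. We take $c$ above all the $v_i$.

Fix any $p$, and write $D=Q^p$ and $D_k=T^kD$. Then $U(p,q)\le qD_K(q)$. In each construction $x_{i-1}<\lambda x_i$. So every non-zero value of $D_k$ lies in exactly one *band* $[\lambda x_i,x_i]$.

**Step 2: upper bound as $K\to\infty$.** Fix $\eta\in(0,1)$ and put $\mu=(1-\eta)\lambda$. For $0\le i\le n$, let

$$g_i=\eta^{n+1-i},\qquad\theta_i=\mu^{n+1-i},\qquad v_i=1-g_i.$$

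Let $x_n=1$ and $x_{i-1}=\theta_ix_i$. Then $\Pi^*\ge1-\eta$ and $x_0=\mu^{n(n+1)/2}$.

Put $\xi_i=D(v_i)\ge\lambda x_i$. The factor multiplying $Q$ in (1) is non-increasing, so every value of $D$ below $\xi_i$ is at most $\theta_i\xi_i$. Define $u_i(k)=g_i(1-\theta_i)^{-k}$. We prove two claims by induction on $k$; both are immediate for $k=0$.

*(a) If $u_i(k)<1$, then $D_k(1-u_i(k))\ge\xi_i$.*

Let $u=u_i(k+1)<1$. At input price $1-u$, the price $1-u_i(k)$ earns at least $\theta_iu\xi_i$. A price that sells less than $\xi_i$ is higher, and earns at most $u\theta_i\xi_i$. So it is not the least maximizer.

*(b) If $g<1$ and $D_k(1-g)$ lies in band $i\ge1$, then $g\ge u_{i-1}(k)/\eta$.*

Suppose $D_{k+1}(1-g)$ lies in band $i$, and let $1-g'$ be the price chosen. By induction, $g\ge g'\ge u_{i-1}(k)/\eta$. The firm earns at most $(g-g')x_i$. By (a), the price $1-u_{i-1}(k)$ would earn at least

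$$(1-\eta)g\,\lambda x_{i-1}=\theta_{i-1}\,g\,x_i.$$

So $g\ge g'/(1-\theta_{i-1})\ge u_{i-1}(k+1)/\eta$, proving (b).

Let $n$ be the largest integer with $K\mu^{n+1}\ge n\ln(1/\eta)$. Then $n=(1+o(1))\ln K/\ln(1/\mu)$. For every $i\ge1$,

$$u_{i-1}(K)/\eta\ge\eta^n\exp(K\mu^{n+1})\ge1.$$

By (b), no positive wholesale price sells more than $x_0$. Hence $\rho_K\le\mu^{n(n+1)/2}/(1-\eta)$. Letting $K\to\infty$ and then $\eta\to0$ completes part (ii).

**Step 3: upper bound for $K=1$.** Take $x_i=N^i$ and $v_i=i/x_i$ for $1\le i\le n$, with $N$ large. Then $\Pi^*=n$.

Suppose $D_1(q)$ lies in band $i\ge2$. Comparison with the price $v_{i-1}$ gives $i-qx_i\ge\lambda(i-1)-qx_i/N$. So $qx_i\le(\varepsilon n+1)/(1-1/N)$, and this also holds for $i=1$. Letting $n,N\to\infty$ gives $\rho_1\le\varepsilon$. With $\lambda=1$, the same example shows that the worst share without the unit is zero.

**Step 4: upper bound for fixed $K$.** Let $\varepsilon\le1/4$. Given $0<a_1<\dots<a_n$, take

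$$N\ge\frac{a_n}{\varepsilon a_1},\qquad x_i=N^i,\qquad v_i=\frac{a_i}{x_i}.$$

Then $\Pi^*=a_n$, $v_{i+1}\le\varepsilon v_i$ and $x_{i-1}\le\varepsilon x_i$. We first show that the chain approximately follows the recursion

$$b_i^0=a_i,\qquad b_i^{k+1}=\Big(b_i^k-\max_{j<i}b_j^k\Big)^+,\tag{10}$$

where superscripts are indices and an empty maximum is zero.

Let $u_i^k$ be the largest $w$ with $D_k(w)\ge\lambda x_i$, or zero if there is none. Put $\alpha_i^k=x_iu_i^k\le a_i$, so that $\alpha_i^0=a_i$. Write $m=\max_{j<i}\alpha_j^k\le a_i$.

Suppose $D_{k+1}(w)$ lies in band $i$. Then $w\le v_i$, and the firm earns at most $\alpha_i^k-wx_i$. For each $j<i$, it can earn at least $\lambda(\alpha_j^k-wx_j)\ge\alpha_j^k-2\varepsilon a_i$. Therefore

$$0<wx_i\le\alpha_i^k-m+2\varepsilon a_i.\tag{11}$$

Conversely, suppose $0<wx_i\le\alpha_i^k-m-2\varepsilon a_i$. The price $u_i^k$ earns at least $\lambda(m+2\varepsilon a_i)\ge m$, while higher prices earn at most $m$. So $D_{k+1}(w)\ge\lambda x_i$.

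Bands above $i$ occur only when $wx_i\le v_{i+1}x_i\le\varepsilon a_i$. Together, these facts give $|\alpha_i^{k+1}-(\alpha_i^k-m)^+|\le2\varepsilon a_i$. By induction,

$$|\alpha_i^k-b_i^k|\le(2^{k+1}-2)\,\varepsilon a_i.\tag{12}$$

We now choose the $a_i$. Let $\kappa\le1/4$ be a constant fixed below, and assume $\varepsilon<\kappa$. Put

$$n_k=\lfloor(\kappa/\varepsilon)^{1/k}\rfloor,\qquad d_K=1,\qquad d_{k-1}=n_kd_k/2.$$

Split the indices into consecutive phases $k=K,K-1,\dots,1$, where phase $k$ has $n_k$ indices. Starting from $b_0^l=0$, define for $i$ in phase $k$

$$b_i^k=d_k,\qquad b_i^l=b_{i-1}^l+b_i^{l+1}\quad(l=k-1,\dots,0),\qquad a_i=b_i^0.$$

For $l<k$, the sequence $b_j^l$ increases in $j$ up to the end of phase $k$. So these definitions agree with (10).

During phase $k$ we have $b_i^l\le B_kd_kn_k^{k-l}$ for $l\le k$, where $B_{K+1}=0$ and $B_k=1+2kB_{k+1}$. To see this, use downward induction on $k$ and then on $l$. For $l<k$, the value at the start of the phase is at most $2B_{k+1}d_kn_k^{k-l}$, because the phase lengths are non-decreasing. During the phase it grows by at most $n_k$ times the largest value of $b^{l+1}$ in that phase.

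Choose $\kappa=1/(2^{K+1}B_1)$. Taking $l=0$ gives

$$2^{K+1}\varepsilon a_i\le d_k\qquad\text{for all $i$ in phase $k$.}\tag{13}$$

Let $i$ lie in a phase $k<K$. At the end of phase $k+1$, the value of $b^k$ was at least $n_{k+1}d_{k+1}=2d_k$. So $b_i^k\le\max_{j<i}b_j^k-d_k$. By (12) and (13), the right side of (11) is at most

$$-d_k+(2^{k+2}-2)\,\varepsilon a_i<0.$$

Hence $D_{k+1}$ takes no value in band $i$, and neither does $D_K$.

If $i$ lies in phase $K$, sales in band $i$ earn the supplier at most $\alpha_i^K\le2$, again by (12) and (13). So $U_K^*\le2$, while

$$\Pi^*=a_n\ge n_1d_1=2^{1-K}\prod_{k=1}^Kn_k\ge2^{1-2K}(\kappa/\varepsilon)^{H_K}.$$

Thus $\rho_K\le4^K(\varepsilon/\kappa)^{H_K}$. For $\varepsilon\ge\kappa$ this holds because $\rho_K\le1$. $\square$

### Proof of Corollary 1

Let $\omega\in(0,1]$ be such that $W_K\ge\omega\Pi^*$ for every demand satisfying A.1, and let $\Pi_L=\max_rrL(r)$. Now $Q^p$ equals $Q$ up to $p$ and $L$ above $p$.

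Put $\tilde Q=L/\lambda\le Q$. For $y=\tilde Q(p)>0$ we have $Q^p\succeq\lambda\min\{\tilde Q,y\}$. So the proof of Lemma 1(ii) applies to every ladder for $\tilde Q$, and $U_K^*\ge\omega\Pi_L$. (This is trivial if $L\equiv0$.)

Next let $p$ attain $\Pi^*$, and let $y=Q(p)$. Then $Q^p\succeq\min\{L,y\}$. The same proof with $t_l=p-l\Pi_L/y$ gives $U_K^*\ge\Pi^*-K\Pi_L$, which is trivial if $t_K\le0$. Combining the two bounds,

$$\Pi^*\le(1+K/\omega)U_K^*\le(K+1)U_K^*/\omega.\qquad\square$$

### Proof of Theorem 3

**(i)** The bound $\omega_m$ in (9) decays more slowly than any geometric sequence. So there is $m$, depending only on $(\varepsilon,A,\gamma)$, with $A\gamma^m/(1-\gamma)\le\omega_m/2$. By (5), for every $K$,

$$W_K\ge W_m-\sum_{l\ge m}V_l\ge\omega_m\Pi^*/2.$$

**(ii)** Rescale prices and quantities so that $P(z)=1-z+\sum_{n\ge2}\phi_nz^n$. Define

$$P_l(z)=1-2^lz+\sum_{n\ge2}(n+1)^l\phi_nz^n,\qquad\text{so that}\quad P_{l+1}=(zP_l)'.$$

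Let $y$ be small and $0\le z\le\min\{y,2^{2-l}\}$. Then $(3/2)^lz\le(2^lz)^{3/5}z^{2/5}\le3y^{2/5}$. Also $(n+1)/3\le(3/2)^{n-2}$ for $n\ge2$. Differentiating the series therefore gives a constant $C$, depending only on $P$, such that on this range

$$|P_l''(z)|\le C3^l,\qquad P_l'(z)=-2^l(1+o(1)).\tag{14}$$

Here $o(1)\to0$ as $y\to0$, uniformly in $l$ and $z$.

Let $J_l=[0,\min\{y,2^{1-l}\}]$. For $0<w\le1$ we claim that

$$(T^l\min\{Q,y\})(w)=\max\{z\in J_l:P_l(z)\ge w\}.$$

This holds for $l=0$. If it holds for $l$, the next firm maximizes $z(P_l(z)-w)$ over $J_l$. By (14), the derivative $P_{l+1}-w$ is strictly decreasing on $J_l$ and negative on $J_l\setminus J_{l+1}$. This gives the claim for $l+1$.

To build a ladder, put $\Lambda=\ln(1/\varepsilon)$, $Y=1/(2\Lambda)$ and $y=\lambda Y$. Let

$$\Lambda_0=\Lambda,\qquad\Lambda_{l+1}=\Lambda_l+C3^lY\nu_l^2,\qquad\nu_l=\min\{1,2^{1-l}\Lambda\}.$$

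The increments sum to $O(Y\Lambda^{\log_23})=o(\Lambda)$. So for small $\varepsilon$ we have $\Lambda\le\Lambda_l\le(1+o(1))\Lambda\le2\Lambda$ for all $l$. Define

$$e_l=\exp(-2^{-l}\Lambda_l),\qquad z_l=Y(1-e_l),\qquad t_l=P_l(z_l).$$

Then $e_l$ is non-decreasing, $z_0=y$, and $2^lz_l\le Y\Lambda_l\le\frac12+o(1)$. Hence $z_l\in J_l$ and $t_l\ge\frac12-o(1)$, uniformly in $l$.

It remains to check (4), which also implies $t_l\ge t_{l+1}$. Let $s=-P_l'(z_{l+1})\ge2^{l-1}$. Then $t_{l+1}=P_l(z_{l+1})-sz_{l+1}$ and $\pi_l^y(t_{l+1})=sz_{l+1}^2$. So (4) is equivalent to

$$P_l(z_{l+1})-P_l(z_l)\le sYe_{l+1}(1-e_{l+1}).$$

Put $d=e_{l+1}-e_l$. By Taylor's theorem and (14), the left side is at most $sY\big(d+C(3/2)^lYd^2\big)$. It therefore suffices that

$$1+C(3/2)^lY\,(d/e_{l+1})^2\le e_l/e_{l+1}^2.$$

This holds because $d/e_{l+1}\le1-e_l\le\nu_l$, and the right side equals $\exp\big(C(3/2)^lY\nu_l^2\big)$. Hence $W_K\ge yt_K\ge(1-o(1))/(4\Lambda)$ for all $K$. Undoing the rescaling multiplies this by $\bar p^{\,2}/b$. $\square$

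### Proof of Theorem 4

A price $p\ge1$ earns at most $2^{-K}/4$, which is below the values found next. So fix $p<1$ and put $y=1-p$. For convenience, extend the linear demand to non-positive prices; this changes nothing at positive prices. Let $f_l(z)=(T^lQ^p)(1-2^lz)$ for $z>0$. We claim that

$$f_l(z)=\begin{cases}\lambda z,&z<a_l,\\ y,&a_l\le z<b_l,\\ z,&z\ge b_l,\end{cases}$$

where

$$a_l=\frac y\lambda\big(1-\varepsilon^{2^{-l}}\big),\qquad b_0=y,\qquad b_{l+1}=y+\sqrt{y(y-a_l)}.$$

Here $a_l$ decreases from $y$, and $b_l$ is non-decreasing. The case $l=0$ is (1).

For the induction step, a firm with input price $1-2^{l+1}z$ picks the largest $z'$ maximizing $(2z-z')f_l(z')$. Among the choices that sell $y$, the best is $z'=a_l$, with value $m=y(2z-a_l)$. We compare the other choices with it.

- *Choices $z'<a_l$.* If $z\ge a_l$, they give less than $m$. If $z<a_l$, the best is $z'=z$, with value $\lambda z^2$. The equation $\lambda z^2=y(2z-a_l)$ has smaller root $a_{l+1}$, and its larger root exceeds $y$. So these choices beat $m$ exactly when $z<a_{l+1}$.
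- *Choices $z'\ge b_l$ with $z'>y$.* If $z\le y$, they give less than $y(2z-y)\le m$. If $y<z<b_{l+1}$, they give at most $z^2<m$. If $z>y$ and $z\ge b_{l+1}$, then $z'=z$ is available and gives $z^2\ge m$.

This proves the claim.

Now put $z=(1-q)/2^K$, and note that $2^Ka_K=y/\sigma_K$. By (6),

$$2^{-K}<\varepsilon+\lambda2^{-K}<\sigma_K<1.\tag{15}$$

If $z<a_K$, the chain sells less than $y$, so the unit undercuts. Then

$$U=\lambda2^{-K}q(1-q)^++(\beta+\varepsilon)(p-c)(1-p)\le\tfrac14\big(\beta+\varepsilon+\lambda2^{-K}\big).$$

For $c=0$, equality holds at $p=q=1/2$. This point lies in the present case because $\sigma_K<1$.

If $z\ge a_K$, the chain sells some $x\ge y$, and the unit serves only its own base. Either $x=y$ and $q\le1-x/\sigma_K$, or $x=z<1/2$ and $q=1-2^Kx\le1-x/\sigma_K$. In both cases

$$U\le G(x):=x(1-x/\sigma_K)+\beta x(1-x)\le\frac{(1+\beta)^2}{4(\beta+1/\sigma_K)}.$$

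The maximum of $G$ is at $x^*=(1+\beta)/(2\beta+2/\sigma_K)$. When $\beta c=0$, the policy $p=1-x^*$, $q=1-x^*/\sigma_K$ attains it, provided this $q$ is positive. If it is not, then $G(x^*)\le\beta/4$ and undercutting is better. This proves (ii).

For $\beta=0$ we get $x^*=\sigma_K/2$, $q=1/2$ and $G(x^*)=\sigma_K/4$. By (15), this beats every undercutting policy. Finally, (6) is a left Riemann sum, on nested partitions, of the decreasing function $s\mapsto\varepsilon^s$ on $[0,1]$. It therefore decreases to $\int_0^1\varepsilon^s\,ds=(1-\varepsilon)/\ln(1/\varepsilon)$. $\square$
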